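\documentclass{amsart}

\usepackage[sort]{natbib}
\bibpunct[, ]{(}{)}{;}{a}{,}{,}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cmll,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem*{example}{Example}

\newcommand{\CL}{\ensuremath{\mathsf{CL}}\xspace}
\newcommand{\ALL}{\ensuremath{\mathsf{ALL}}\xspace}
\newcommand{\ALLC}{\ensuremath{\mathsf{ALLC}}\xspace}
\newcommand{\MALL}{\ensuremath{\mathsf{MALL}}\xspace}
\newcommand{\R}{\ensuremath{\mathsf{R}}\xspace}
\newcommand{\AR}{\ensuremath{\mathsf{AR}}\xspace}
\newcommand{\imp}{\multimap}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\prof}{\mathbf{J}}

\begin{document}

\title[Majority Voting in Additive Logics]{Majority Voting in Additive Linear and Relevant Logics: A Proof by Weights}
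\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The main theorem of Porello's \emph{Judgment Aggregation in Non-Classical Logics} states that majority voting preserves robust consistency in the unit-free additive fragments of linear logic, of linear logic with contraction, and of the relevant logic $\mathsf{R}$. We give one short proof for all three. Formulas receive weights in a five-element chain, so that every additive formula weighs $1$, absurdity weighs $2$, and premises never outweigh their conclusion. An inconsistency therefore involves at most two formulas, and any two majorities share a voter. The proof also closes a gap in the original argument for relevant logic. We derive the axiomatic form of the theorem as well, for agendas that contain a classically contingent formula.
\end{abstract}

\maketitle

\section{Introduction}

Judgment aggregation (JA) asks how the opinions of several agents on logically related propositions can be merged into an opinion of the group. Its starting point is negative: consistent agents who vote by majority may end up with an inconsistent position, cf.\ \cite{KS1993} and \cite{LP2002}.

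What counts as inconsistent depends on the logic. The main theorem of \cite{Porello2017} says that the difficulty disappears in three weak systems, all taken without units: additive linear logic \ALL, its extension by contraction \ALLC, and the additive fragment \AR of the relevant logic \R. If no agent's judgment has an inconsistent part, then neither has the majority outcome. This remains true when the agents reason in classical logic \CL and only the outcome is assessed in the weak system.

The original proof has several stages. It counts the formulas in additive sequent proofs, carries the count over to a Hilbert system, turns contraction and distribution into rules by the deduction theorem, and inspects those rules. It then appeals to a characterisation of the agendas that are safe for the majority rule. For \ALL the count is immediate. For \AR it is not, because a deduction between additive formulas may pass through arbitrary implications, and the inspection does not account for this (see Section~\ref{sec:related}).

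We replace these stages by a single valuation. Give every atom weight $1$ and absurdity weight $2$. Read negation as $x\mapsto 2-x$, and the additive conjunction and disjunction as minimum and maximum. Then every additive formula weighs $1$. Premises are combined by addition, with sums above $2$ rounded up to $\infty$, and in a deduction of \R the premises never outweigh the conclusion. So three or more additive formulas cannot yield absurdity. Since two formulas accepted by majority have a common supporter, the theorem follows. The argument uses no cut elimination, no deduction theorem and no characterisation theorem. The algebra of weights is a known one; our contribution is its use for this problem.

Section~\ref{sec:background} fixes the logics. Section~\ref{sec:model} describes the aggregation model and states the results, which are proved in Section~\ref{sec:proof}. Section~\ref{sec:extensions} notes further logics to which the proof applies. Section~\ref{sec:related} compares it with earlier work, and Section~\ref{sec:conclusion} sums up.

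\section{Background on substructural logics}\label{sec:background}

We use the notation of \cite{Girard1987}. Formulas are built from atoms and the units $\one,\bot,\top,\zero$ by negation $\neg$, the multiplicative connectives $\otimes,\parr,\imp$, and the additive connectives $\with,\oplus,\leadsto$. A formula is \emph{additive} if it is built from atoms by $\neg,\with,\oplus,\leadsto$ alone. As in \cite{Porello2017}, additive formulas contain no units.

The axioms of \R are listed in Table~\ref{tab:axioms}, grouped for later use.\footnote{The list is redundant, so as to cover the system of \cite{Porello2017}. The axiom for $\parr$ and the second distribution law are misprinted in the arXiv version of that paper; we give their standard forms.} There $A\equiv B$ stands for the two axioms $A\imp B$ and $B\imp A$, and $\imp$ binds less tightly than the other connectives.

\begin{table}[ht]
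\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll}
\hline
(a) & $\one$, \quad $A\imp A$, \quad $\one\imp(A\imp A)$, \quad $A\imp(B\imp A\otimes B)$\\
\hline
(b) & $(A\imp B)\imp((B\imp C)\imp(A\imp C))$\\
\hline
(c) & $(A\imp(A\imp B))\imp(A\imp B)$\\
\hline
(d) & $(A\imp(B\imp C))\imp(B\imp(A\imp C))$,\\
    & $(A\imp(B\imp C))\imp(A\otimes B\imp C)$, \quad $\neg\neg A\imp A$,\\
    & $(A\imp B)\imp(\neg B\imp\neg A)$, \quad $(A\imp\neg B)\imp(B\imp\neg A)$,\\
    & $A\with B\equiv\neg(\neg A\oplus\neg B)$, \quad $A\otimes B\equiv\neg(\neg A\parr\neg B)$,\\
    & $\bot\equiv\neg\one$, \quad $A\parr B\equiv(\neg A\imp B)$, \quad $(A\leadsto B)\equiv\neg A\oplus B$\\
\hline
(e) & $(A\imp B)\with(A\imp C)\imp(A\imp B\with C)$,\\
    & $(A\imp C)\with(B\imp C)\imp(A\oplus B\imp C)$\\
\hline
(f) & $A\with B\imp A$, \quad $A\with B\imp B$, \quad $A\imp A\oplus B$, \quad $B\imp A\oplus B$,\\
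    & $\zero\imp A$, \quad $A\imp\top$, \quad $A\with(B\oplus C)\imp(A\with B)\oplus(A\with C)$,\\
    & $(A\oplus B)\with(A\oplus C)\imp A\oplus(B\with C)$\\
\hline
\end{tabular}
\medskip
\caption{Axioms of \R}\label{tab:axioms}
\end{table}

Let $\Gamma$ and $\Delta$ range over finite multisets of formulas. A deduction is a tree whose leaves have the form $A\vdash A$, or $\vdash B$ with $B$ an axiom, and whose steps are
\[
\frac{\Gamma\vdash A\qquad\Delta\vdash A\imp B}{\Gamma,\Delta\vdash B}\ (\imp\text{-rule})
\qquad\qquad
\frac{\Gamma\vdash A\qquad\Gamma\vdash B}{\Gamma\vdash A\with B}\ (\with\text{-rule}).
\]

A multiset $\Gamma$ of additive formulas is \emph{inconsistent in} \AR if $\Gamma\vdash\bot$ is deducible in \R. The deduction may contain arbitrary formulas. It is inconsistent in \ALL if the sequent $\Gamma\vdash{}$ is provable in the sequent calculus of multiplicative additive linear logic \MALL, and in \ALLC if it is provable once the contraction rules are added.

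We recall the textbook inclusions between these systems, cf.\ \cite{Troelstra1992} and \cite{Paoli2002}. Inconsistency in \ALL or \ALLC implies inconsistency in \AR, as \R is linear logic with contraction and distribution. Inconsistency in any of the three implies classical inconsistency, as all their axioms and rules are classically valid. Here and below, additive and classical formulas are identified by reading $\with,\oplus,\leadsto$ as $\wedge,\vee,\rightarrow$.

\section{A model of judgment aggregation}\label{sec:model}

The model is that of \citet[Section~3]{Porello2017}. The \emph{complement} ${\sim}\phi$ of $\phi$ is $\psi$ if $\phi=\neg\psi$, and $\neg\phi$ otherwise. An \emph{additive agenda} $\Phi$ is a finite multiset of additive formulas, closed under complements. A \emph{judgment} is a submultiset of $\Phi$. It is \emph{complete} if it contains at least one of $\phi,{\sim}\phi$ for each $\phi\in\Phi$, and \emph{complement-free} if it never contains both.

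Without weakening, a consistent multiset may have an inconsistent part. The property to be preserved is therefore the following.

\begin{definition}
A judgment is \emph{robustly consistent} in a logic $L$ if none of its submultisets, itself included, is inconsistent in $L$.
\end{definition}

By Section~\ref{sec:background}, a classically consistent judgment is robustly consistent in \ALL, \ALLC and \AR.

A \emph{profile} $\prof=(J_1,\dots,J_n)$ lists the judgments of $n\geq1$ agents, and $N_\phi=\{i\mid\phi\in J_i\}$ is the set of \emph{supporters} of $\phi$. An \emph{aggregation procedure} on a set $D$ of judgments maps each profile in $D^n$ to a judgment, whose members are said to be \emph{accepted}. The \emph{majority rule} $M$ accepts $\phi$ iff $|N_\phi|>n/2$. We let a procedure return one copy of each accepted formula; other conventions are covered at the end of Section~\ref{sec:proof}.

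The label MAJ stands for the following five axioms on a procedure.
\begin{itemize}
\item \textbf{Weak rationality} (WR): every outcome is complete and complement-free.
\item \textbf{Anonymity} (A): permuting the agents does not change the outcome.
\item \textbf{Independence} (I): whether $\phi$ is accepted depends only on $\phi$ and $N_\phi$.
\item \textbf{Neutrality} (N): at any profile, two formulas with the same supporters are both accepted or both rejected.
\item \textbf{Monotonicity} (M): an accepted formula stays accepted when one agent who did not support it switches to a judgment that contains it.
\end{itemize}

\subsection{Summary of results}

Porello's theorem is that \ALL, \ALLC and \AR, and the pairs $(\CL,\ALL)$ and $(\CL,\AR)$, are \emph{safe for MAJ} \citep[Sections~7.1, 8 and~9.1]{Porello2017}. In a pair, the first logic governs the agents and the second the outcome. He identifies MAJ with the majority rule, so that the theorem takes the following form.

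\begin{theorem}\label{th:main}
Let $L$ be \ALL, \ALLC or \AR, and let $\prof$ be a profile on an additive agenda. If every $J_i$ is robustly consistent in $L$, and in particular if every $J_i$ is classically consistent, then $M(\prof)$ is robustly consistent in $L$.
\end{theorem}

The number of agents is arbitrary, and the judgments need not be complete. Every quota above $n/2$ is covered too, since it returns a part of $M(\prof)$.

Literally, safety concerns every procedure that satisfies the axioms. We prove this form directly, so as not to rely on a characterisation of the majority rule. Call a formula \emph{contingent} if it is classically neither a tautology nor a contradiction.

\begin{theorem}\label{th:axioms}
Let $L$ be \ALL, \ALLC or \AR, and let $\Phi$ be an additive agenda with at least one contingent formula. Let $D$ be either the set of complete judgments that are robustly consistent in $L$, or the set of complete and classically consistent judgments. If a procedure on $D$ satisfies (WR), (I), (N) and (M), then all its outcomes are robustly consistent in $L$.
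\end{theorem}

The usual ban on tautologies and contradictions, which Porello adopts, makes every formula of the agenda contingent. An example in Section~\ref{sec:axioms} shows that our weaker hypothesis cannot be dropped.

\section{Judgment aggregation in additive logics}\label{sec:proof}

\subsection{Weights}

The weights form the chain
\[
-\infty<0<1<2<\infty .
\]
Put $\neg x=2-x$. This reverses the chain, and $\neg\neg x=x$. Let $x\circ y$ be $-\infty$ if one of the terms is $-\infty$; otherwise let it be their sum, rounded up to $\infty$ when it exceeds $2$. The same description applies to three terms, however they are bracketed, so $\circ$ is associative. It is also commutative and monotone, has unit $0$, and satisfies $x\leq x\circ x$. Moreover,
\begin{equation}\label{eq:neg}
x\circ y\leq2\iff x\leq\neg y .
\end{equation}
Indeed, both sides hold if a term is $-\infty$. Otherwise both fail if a term is $\infty$, and for finite terms both say that $x+y\leq2$.

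Define $x\to y=\neg(x\circ\neg y)$. Then
\begin{equation}\label{eq:res}
z\leq x\to y\iff z\circ x\leq y ,
\end{equation}
because by \eqref{eq:neg} each side says that $z\circ x\circ\neg y\leq2$. In particular, $x\circ(x\to y)\leq y$.

\begin{definition}
The \emph{weight} $w(A)$ of a formula is computed from
\[
w(p)=1\ \text{for every atom }p,\qquad w(\one)=0,\quad w(\bot)=2,\quad w(\zero)=-\infty,\quad w(\top)=\infty
\]
by reading $\neg,\with,\oplus,\otimes,\imp$ as $\neg,\min,\max,\circ,\to$. The formulas $A\parr B$ and $A\leadsto B$ weigh as much as $\neg A\imp B$ and $\neg A\oplus B$, respectively. A multiset $\{A_1,\dots,A_k\}$ weighs $w(A_1)\circ\dots\circ w(A_k)$, which is $0$ if $k=0$.
\end{definition}

The facts above say that the weights form a De Morgan monoid, so the next lemma is an instance of the usual soundness theorem for \R. We check it by hand.

\begin{lemma}\label{lem:sound}
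If $\Gamma\vdash A$ is deducible in \R, then $w(\Gamma)\leq w(A)$.
\end{lemma}

\begin{proof}
The claim holds for $A\vdash A$. The $\with$-rule preserves it, since $\with$ is the minimum. So does the $\imp$-rule, since $x\circ(x\to y)\leq y$. It remains to see that every axiom weighs at least $0$.

By \eqref{eq:res}, a formula $A_1\imp(\cdots\imp(A_k\imp E))$ weighs at least $0$ iff $w(A_1)\circ\dots\circ w(A_k)\leq w(E)$. This settles group (a). For the others, let $x,y,z$ be the weights of $A,B,C$.
\begin{itemize}
\item[(b)] $x\circ(x\to y)\circ(y\to z)\leq y\circ(y\to z)\leq z$.
\item[(c)] $x\to(x\to y)=\neg(x\circ x\circ\neg y)\leq\neg(x\circ\neg y)=x\to y$, as $x\leq x\circ x$.
\item[(d)] Antecedent and consequent have equal weight, as one sees by writing each $u\to v$ as $\neg(u\circ\neg v)$. For example, in the first two axioms both weigh $\neg(x\circ y\circ\neg z)$.
\item[(e)] The weight of the antecedent is the minimum of two values, and the weight of the consequent is one of those two.
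\item[(f)] These are laws of every chain with endpoints.\qedhere
\end{itemize}
\end{proof}

\subsection{The majority rule}

\begin{lemma}\label{lem:two}
A multiset of additive formulas that is inconsistent in \ALL, \ALLC or \AR has at most two members, counted with multiplicity.
\end{lemma}

\begin{proof}
Every additive formula weighs $1$, because $\neg1=\min(1,1)=\max(1,1)=1$. A multiset $\Gamma$ of three or more such formulas therefore weighs $\infty$, whereas $\bot$ weighs $2$. By Lemma~\ref{lem:sound}, $\Gamma\vdash\bot$ is not deducible in \R. So $\Gamma$ is consistent in \AR, and hence in \ALL and \ALLC.\footnote{The inclusion of the sequent calculi in \R can be bypassed. Give a sequent $\Gamma\vdash\Delta$ the total $w(\Gamma)\circ w(\neg\Delta)$; we claim that provable sequents have total at most $2$. This holds for initial sequents by \eqref{eq:neg}. In an additive rule or a one-premise rule, contraction included, the total of the conclusion is at most that of some premise. In the remaining rules, let $g,h$ be the totals of the two contexts. By \eqref{eq:neg}, the premises give bounds $g\leq x$ and $h\leq y$, where $x,y$ are the weights of the active formulas or of their negations. The conclusion of a multiplicative rule requires just $g\circ h\leq x\circ y$. In a cut, $y=\neg x$, and so $g\circ h\leq2$.}
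\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Suppose that $Y\subseteq M(\prof)$ is inconsistent in $L$. By Lemma~\ref{lem:two}, $Y$ has at most two members. Each of them is missing from fewer than $n/2$ of the individual judgments, so some $J_i$ includes $Y$. This contradicts the robust consistency of $J_i$.
\end{proof}

\begin{example}
In the discursive dilemma, three agents hold the judgments
\[
\{p,\ q,\ p\with q\},\qquad\{p,\ \neg q,\ \neg(p\with q)\},\qquad\{\neg p,\ q,\ \neg(p\with q)\}.
\]
The outcome $\{p,q,\neg(p\with q)\}$ weighs $1\circ1\circ1=\infty$, so it is consistent in \AR. Each of its proper parts is held by some agent. Weakening would make the outcome inconsistent, and the weights do reject it: $w(p\imp(q\imp p))=-\infty$.
\end{example}

\subsection{The axiomatic form}\label{sec:axioms}

\begin{proof}[Proof of Theorem~\ref{th:axioms}]
Every member of $D$ is robustly consistent in $L$, and so contains exactly one of $\psi,{\sim}\psi$ for each $\psi\in\Phi$. Take a contingent $\chi\in\Phi$. Two classical valuations give $K,K'\in D$ with $\chi\notin K$ and $\chi\in K'$.

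We first show that a formula accepted at some profile belongs to some member of $D$. If not, it never has a supporter, and by (I) it is accepted at every profile. By (N), every formula without supporters is then accepted. Thus $\chi$ is accepted at $(K,\dots,K)$, and by repeated use of (M) also at $(K',\dots,K')$. There ${\sim}\chi$ has no supporter and is accepted too, against (WR).

Now suppose that an outcome has an inconsistent part $Y$. No member of $D$ includes $Y$. So, by Lemma~\ref{lem:two} and the previous paragraph, $Y$ consists of two formulas $\phi$ and $\psi$, and some $H\in D$ contains $\phi$ but not $\psi$. Let the agents who support neither formula switch to $H$, one at a time. Then $\phi$ stays accepted by (M), and $\psi$ by (I). In the resulting profile every agent supports exactly one of $\phi$ and $\psi$, so $N_\phi=N_{{\sim}\psi}$. By (N), ${\sim}\psi$ is accepted together with $\psi$, against (WR).
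\end{proof}

\begin{example}
Let $\alpha=p\with\neg p$, $\beta=\neg p\with p$ and $\Phi=\{\alpha,\neg\alpha,\beta,\neg\beta\}$. The pairs $\{\alpha,\beta\}$, $\{\alpha,\neg\beta\}$ and $\{\neg\alpha,\beta\}$ are inconsistent in \ALL. Hence the only member of $D$ is $\{\neg\alpha,\neg\beta\}$, and there is only one profile. The procedure that returns $\{\alpha,\beta\}$ satisfies all of MAJ and is inconsistent. No formula of $\Phi$ is provable or refutable in \ALL. For the axiomatic form, then, the ban on tautologies and contradictions cannot be read inside \ALL, which is why we read it classically. Theorem~\ref{th:main} needs no such ban.
\end{example}

We finish with multiplicities. If the agenda has no classical contradictions, then by Lemma~\ref{lem:two} each of its inconsistent submultisets consists of two \emph{different} formulas. Both theorems then hold however many copies of an accepted formula are returned. For any additive agenda, one may also hold a separate majority vote on each copy; the proof of Theorem~\ref{th:main} applies to copies without change.

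\section{Extensions to other logics}\label{sec:extensions}

The proof of Theorem~\ref{th:main} uses only one fact about the axioms, namely that they weigh at least $0$. It therefore also gives the following.

\begin{corollary}
Let $\R'$ extend \R by any axioms of weight at least $0$, and let $L$ be a logic in which $\Gamma$ is inconsistent only if $\Gamma\vdash\bot$ is deducible in $\R'$. On every additive agenda, the majority rule preserves robust consistency in $L$.
\end{corollary}

Since the weights form a chain, every instance of the linearity axiom $(A\imp B)\oplus(B\imp A)$ qualifies. The corollary thus covers the fuzzy logic obtained from \MALL by adding distribution and linearity, an extension that \citet[Section~9]{Porello2017} suggests without proof. Particular constraints $A\imp B$ with $A$ and $B$ additive, such as a legal doctrine $p\with q\imp r$, qualify as well, since they weigh $1\to1=0$.

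\section{Related work}\label{sec:related}

The possibility result for additive linear logic goes back to \cite{Porello2013}. It rests on the observation, which \cite{Porello2017} credits to \cite{HvG2003}, that provable additive sequents have two formulas. The same count is used in \cite{Porello2018}, for a system from which the $\imp$-rule has been removed. As long as derivations contain only additive formulas, that count can hardly be shortened. Our simplification concerns the theorem as a whole, whose substantial case is \AR.

For that case, the only earlier argument we know is the one in \citet[Section~8]{Porello2017}. It observes that contraction and the two distribution sequents do not raise the number of formulas. This is not sufficient, because the $\imp$-rule merges contexts, and cut elimination for \MALL does not cover the added sequents. To see the problem, add the scheme $A\with\neg A\vdash B$. Like distribution, it has one formula on each side and displays only negation and additive connectives. Yet with $B=q\imp(r\imp\bot)$, two uses of the $\imp$-rule give
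\[
p\with\neg p,\ q,\ r\vdash\bot .
\]
One needs an invariant defined on all formulas, and Lemma~\ref{lem:sound} supplies it.

Our ingredients have their own history. The step from inconsistent pairs to majority consistency is the easy half of the median property criterion of \cite{NP2007}. Safety of agendas was studied by \cite{EGP2012}, and the last step in the proof of Theorem~\ref{th:axioms} follows their way of playing neutrality against complement-freeness. De Morgan monoids are due to \cite{Dunn1966}. Written multiplicatively on $\{0,1,2,4,8\}$, our chain belongs to a family of De Morgan monoids considered by \citet[Section~9]{MRW2020}; see also \cite{FS2024}. Refuting a whole class of entailments by sending the atoms into a closed part of a finite matrix is the method of the variable-sharing theorem of \cite{Belnap1960}. Numerical invariants of provable sequents were used by \cite{vB1991}, and extended to the additives through minima and maxima by \cite{VSM2013}. Those invariants balance the occurrences of each atom in calculi without contraction, whereas ours bounds the number of premises and tolerates contraction.

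\section{Conclusions}\label{sec:conclusion}

The safety of the three additive logics has a single cause. Relevant logic has a model in which negation fixes a value, and in which three or more copies of that value exceed absurdity. All additive formulas can be given this value at once, so inconsistencies among them involve at most two formulas, and majority voting cannot create one. To carry the result over to a further axiom, it is enough to check that its instances have nonnegative weight.

\end{document}
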